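# A geometric-mean law for the control effort in partial stabilization of steered systems along a trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean $L^1$ control effort needed to keep a part of the state within distance $p$ of a Lipschitz curve whose future is unknown. The remaining variables are assumed to be steered directly, and the known model satisfies boundedness and uniform rank conditions with first-order Lie brackets. Let $K$ be the least effort with which the curve could be followed within $p/10$, with steering in a fixed compact convex range, if it were known in advance. We construct a sampled-data controller with effort $O(\sqrt{(1+K)/p})$. For a five-dimensional example and all $1\le K\le 1/p$, no causal controller has a smaller worst-case order, even with memory and randomization. For exactly feasible curves and deterministic controllers, lower bounds with exponents approaching $1/2$ hold in growing dimension. Without direct steering, effort of order $1/p$ can be unavoidable on exactly feasible curves.

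## I. Introduction

In many tracking tasks only some of the state variables have a prescribed motion. The others, such as steering angles or transmission ratios, are left to the controller. Their values determine the directions in which the prescribed variables can move cheaply, so the best choice depends on where the reference will go next.

Oscillating inputs allow a nonholonomic system to follow non-feasible curves approximately [1]. Feedback designs with this property include transverse functions [2] and sampled trigonometric controls [3]. Grushkovskaya, Vasylieva and Zuyev [4] applied the latter to partial stabilization along a Lipschitz curve, under a rank condition from [5] that involves only the prescribed variables. For a tube of radius $p$, their estimates call for a gain of order $1/p$ and a sampling period of order $p^2$. The resulting bound on the controls has order $1/p$, whether or not the curve is feasible.

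For non-feasible curves, large controls are unavoidable. Their size is the subject of the complexity theory of nonholonomic motion planning [6]–[8], in which the whole curve is given in advance. That theory leaves open whether a feedback can be economical on the curves that are cheap to follow. Lizárraga [9] found obstructions to the asymptotic stabilization of all feasible trajectories by one continuous feedback, but these do not bound the effort needed to stay in a tube.

Comparing a causal strategy with the best one in hindsight is the method of competitive analysis [10]. Constant ratios are known for chasing convex sets in the plane [11] and for certain discrete-time control problems with quadratic costs [12], [13]. Related work counts the updates needed to track a signal [14] or the mistakes made in controlling an uncertain plant [15]. We know of no such estimates for partial stabilization of nonholonomic systems.

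This paper determines how far the order $1/p$ can be reduced. For systems with directly steered free variables that satisfy Assumption 1 below, the answer is the geometric mean $\sqrt{K\cdot p^{-1}}$. Here $K\in[1,1/p]$ bounds the effort of a planner who knows the curve and works in a tube of radius $p/10$. One controller attains this order without knowing $K$, and a five-dimensional example shows that it cannot be improved. In particular, curves that a planner follows with bounded effort can cost every causal controller an effort of order $p^{-1/2}$. We also quantify the benefit of preview, and give a system covered by [4], without direct steering, for which the order $1/p$ cannot be reduced at all.

Section II defines the controllers and the efforts to be compared. The results are stated in Section III, the extremal curves are constructed in Section IV, and the Appendix contains the proofs.

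## II. Preliminaries

### A. Notations and definitions

We consider systems

$$\dot x=f_0(t,x)+\sum_{k=1}^m f_k(x)u_k,\qquad x=(y,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}. \tag{1}$$

The $y$-component of $f_k$ is denoted by $g_k$. We put $\mathcal L_{f_k}g_l=\frac{\partial g_l}{\partial x}f_k$, so that $g_{kl}=\mathcal L_{f_k}g_l-\mathcal L_{f_l}g_k$ is the $y$-component of $[f_k,f_l]$. Norms are Euclidean, and $B_r$ is the closed ball of radius $r$ about the origin.

A nonempty compact convex set $Z\subset\mathbb R^{n_2}$, the working range of $z$, is fixed. A *reference* is a curve $y^*:\mathbb R^+\to\mathbb R^{n_1}$ with Lipschitz constant at most $1$.

**Definition 1.** A *controller with preview* $h\ge0$ assigns a locally integrable control $u$ to each reference and initial state, in such a way that $u|_{[0,t]}$ depends on the reference only through $y^*|_{[0,t+h]}$. It is *causal* if $h=0$. It is *$p$-tracking* if, whenever $\|y(0)-y^*(0)\|\le p/2$ and $z(0)\in Z$, the solution exists and satisfies
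$$\|y(t)-y^*(t)\|\le p\quad\text{for all }t\ge0 .$$
A *randomized* controller also depends measurably on a random seed, independent of the reference, and must track almost surely.

The state is determined by its initial value and the past input. Hence Definition 1 includes well-posed state feedbacks, whether time-varying, sampled, discontinuous or dynamic. It places no restriction on $z(t)$ for $t>0$.

**Definition 2.** The *effort* of a control on $[0,T]$ is
$$J(u,T)=\frac1T\int_0^T\|u(t)\|\,dt .$$
For $\sigma\ge0$, a *$\sigma$-plan* on an interval is a solution $(\bar x,\bar u)$ of (1), with any initial state, such that $\|\bar y-y^*\|\le\sigma$ and $\bar z\in Z$ on that interval. The infimum of $J(\bar u,T)$ over all $\sigma$-plans on $[0,T]$ is denoted by $J^*_\sigma(y^*,T)\in[0,\infty]$. A reference that has a $0$-plan is *feasible*.

A lower bound on $J$ is also a lower bound on the control amplitude.

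### B. Problem statement

**Problem 1.** *Find the least order, as $p\to0$, of the effort that a $p$-tracking controller can guarantee on all references with $J^*_{p/10}(y^*,T)\le K$.*

The narrower tube for the plan gives the controller an advantage, as is customary in competitive analysis [10]. Our lower bound holds for every fixed ratio of the two radii.

## III. Main result

We call system (1) *steered* if it has the form

$$\dot y=g_0(t,x)+G(x)v,\qquad \dot z=w,\qquad u=(v,w)\in\mathbb R^{m_1}\times\mathbb R^{n_2}. \tag{2}$$

Thus $G=(g_1,\dots,g_{m_1})$ and $g_k=0$ for $k>m_1$. The posture models of robots with steerable wheels have this form [16]. As in [4], [5], we fix sets $S_1\subset\{1,\dots,m\}$ and $S_2\subset\{1,\dots,m\}^2$ with $|S_1|+|S_2|=n_1$, and form the square matrix
$$\mathcal F(x)=\big((g_i(x))_{i\in S_1},\,(g_{kl}(x))_{(k,l)\in S_2}\big).$$

**Assumption 1.** Let $Z_1=Z+B_1$. The following hold for $t\ge0$ and $x\in\mathbb R^{n_1}\times Z_1$.

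- A1.1) $\mathcal F$ is invertible and $\mathcal F^{-1}$ is bounded.
- A1.2) $G$ is of class $C^2$ and is bounded together with its first and second derivatives. The matrix $G^TG$ has a bounded inverse.
- A1.3) $g_0$ is bounded and Lipschitz continuous in $(t,x)$.

Our controller uses oscillations only in short *corrections*, each of bounded total effort.

**Lemma 1.** *Under Assumption 1, there are $c_1,C_1,p_1>0$ with the following property. Let $0<p\le p_1$, $0<\tau\le c_1p$, $z^0,z^1\in Z$ and $\|y^1-y^0\|\le p$. On any time interval of length $\tau$, some control with $\|u\|\le C_1/\tau$ takes system (2) from $(y^0,z^0)$ to a state with $z=z^1$ and $\|y-y^1\|\le p/100$. Throughout this motion, $y$ stays within $p/100$ of the segment $[y^0,y^1]$.*

To decide when to correct, put
$$G^\dagger=(G^TG)^{-1}G^T,\qquad P=I-GG^\dagger,\qquad N(t,x)=P(x)\big(-g_0(t,x),\ I\big).$$
The matrix $N$ acts on displacements $\Delta=(\Delta t,\Delta y)\in\mathbb R^{n_1+1}$, and every solution of (2) satisfies

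$$N(t,x)\,(1,\dot y)=0 . \tag{3}$$

For a compact set $Q\subset\mathbb R^{n_1+1}$, write $\|N\|_Q=\max_{\Delta\in Q}\|N\Delta\|$.

Let $\varepsilon=c_2p$ with a small constant $c_2$, and put $\bar\delta=\sqrt\varepsilon$, $t_j=j\varepsilon$, $y^*_j=y^*(t_j)$. The controller stores the index $i$ of its last correction, a steering position $\zeta\in Z$, a waiting time $\delta$, and a convex body $Q$ that summarizes past displacements. Initially $\delta=\bar\delta$ and $Q=B_{3\bar\delta}$, and a correction is made at $t_0=0$.

At each $t_j$ with $j\ge1$, it computes $\Delta=(t_j-t_i,\,y_j^*-y_i^*)$ and $N_i=N(t_i,y_i^*,\zeta)$, and follows the first applicable rule.

1. *Miss.* If $\|N_i\Delta\|>0.6p$, replace $Q$ by $\operatorname{conv}(Q\cup\{\Delta\})$ and make a correction.
2. *Timeout.* If $t_j-t_i\ge\delta$, replace $\delta$ by $\min\{2\delta,\bar\delta\}$ and make a correction.
3. *Cruise.* Otherwise apply, on $[t_j,t_{j+1})$,

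$$w=0,\qquad v=G^\dagger(y_i^*,\zeta)\Big(\frac{y_j^*-y_{j-1}^*}{\varepsilon}-g_0(t_i,y_i^*,\zeta)\Big). \tag{4}$$

A correction at $t_j$ proceeds as follows. As long as

$$\min_{\zeta'\in Z}\|N(t_j,y_j^*,\zeta')\|_Q>0.3p, \tag{5}$$

replace $(Q,\delta)$ by $(Q/2,\delta/2)$. We call each such step a *halving*. Then let $\zeta$ be a minimizer in (5), set $i=j$, and apply Lemma 1 on $[t_j,t_{j+1}]$ with target $(y_j^*,\zeta)$.

**Theorem 1.** *Let system (2) satisfy Assumption 1. There are $c_2,C,p_0>0$ such that the following hold for $0<p\le p_0$.*

*(i) The above causal controller is $p$-tracking. For every reference and every $T\ge\sqrt p$,*
$$J(u,T)\le C\sqrt{\frac{1+J^*_{p/10}(y^*,T)}{p}} .$$

*(ii) For every $h>0$, there is a $p$-tracking controller with preview $h$ such that, for every reference and every $T\in\{h,2h,\dots\}$,*
$$J(u,T)\le C\big(1+J^*_{p/10}(y^*,T)+1/h\big).$$

The matching lower bound concerns the system

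$$\dot a=v,\qquad \dot b=zv,\qquad \dot z=w,\qquad y=(a,b)\in\mathbb R^2\times\mathbb R^2,\quad Z=[-1,1]. \tag{6}$$

**Theorem 2.** *System (6) satisfies Assumption 1. Let $\vartheta,p\in(0,1]$, $1\le K\le1/p$ and $h\ge0$. Put $\ell=\max\{6\sqrt{p/K},\,h\}$, and let $T\ge200\ell/\vartheta^2$. There is a finite family of references, each with $J^*_{\vartheta p}(y^*,T)\le K$, such that every $p$-tracking controller with preview $h$, possibly randomized, satisfies*
$$\mathbb E\,J(u,T)\ge\frac{\vartheta^2}{400\,\ell}$$
*on at least one of them.*

Taking $\vartheta=1/10$ and using the better of the two controllers in Theorem 1 solves Problem 1 for this system.

**Corollary 1.** *Consider system (6) with small $p$, $1\le K\le1/p$ and $0\le h\le1/K$. Let $T$ be sufficiently large, and a multiple of $h$ if $h>0$. The least effort that a $p$-tracking controller with preview $h$ can guarantee on all references with $J^*_{p/10}(y^*,T)\le K$ equals*
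$$\min\big\{\sqrt{K/p},\ 1/h\big\}$$
*up to absolute constant factors.*

Thus a preview shorter than $\sqrt{p/K}$ does not improve the order of the effort.

The references in Theorem 2 are close to feasible ones. The next result shows that exact feasibility does not allow a smaller exponent valid for all steered systems. It also shows that direct steering cannot be dropped from Theorem 1.

**Theorem 3.** *(i) For every integer $k\ge1$, there are a constant $c>0$ and a real-analytic driftless system (2) with $n_2=2k+2$ that satisfies Assumption 1 and has the following property. For all small $p$, every deterministic causal $p$-tracking controller satisfies*
$$J(u,1)\ge c\,p^{-\frac12+\frac1{4k}}$$
*on some reference with $J_0^*(y^*,1)\le1$.*

*(ii) Consider the system*

$$\dot y_1=u_1,\quad \dot y_2=u_2,\quad \dot y_3=(y_1+\sin z)u_2,\quad \dot z=y_1u_3,\qquad Z=[-1,1]. \tag{7}$$

*If $p\le1/20$, $h\le1$ and $T\ge6$, then every $p$-tracking controller with preview $h$, possibly randomized, satisfies $\mathbb E\,J(u,T)\ge1/(400p)$ on some reference with $J_0^*(y^*,T)\le1$.*

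**Remark 1.** System (7) satisfies the assumptions of [4], with $S_1=\{1,2\}$, $S_2=\{(1,2)\}$ and $\det\mathcal F=1$. Those assumptions include boundedness for all $z\in\mathbb R$. To obtain this in (6), replace $zv$ by $\varphi(z)v$, where $\varphi$ is a smooth saturation with $\varphi(z)=z$ on $[-2,2]$ and $0<\varphi'\le1$. Theorem 2 remains true, since $(a,b,\varphi(z))$ solves (6) with no larger effort.

**Remark 2.** The controller in Theorem 1(i) has a sampling period of order $p$ and does not use $K$, $T$ or derivatives of the reference. Unlike the feedback in [4], it needs memory and knowledge of the drift.

## IV. Case study: a transmission with a common variable ratio

System (6) describes two input shafts with angles $a$ that drive two output shafts with angles $b$ through one adjustable ratio $z$. All four angles are prescribed, and the ratio is free. With $S_1=\{1,2\}$ and $S_2=\{(3,1),(3,2)\}$,
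$$\mathcal F=\begin{pmatrix}I&0\\ zI&I\end{pmatrix},\qquad G^TG=(1+z^2)I,$$
so Assumption 1 holds.

While $a$ travels along a line, a small change of $z$ shifts $b$ parallel to that line. Our references reveal the required shift only after this opportunity has passed. The next opportunity is perpendicular to the accumulated shift.

Let $\sigma=\vartheta p$ and $R=\lceil25/\vartheta^2\rceil$. For signs $s_0,\dots,s_R\in\{-1,1\}$, define
$$\mu_0=0,\qquad \mu_{k+1}=\mu_k+s_kd_k .$$
Here $d_0=(1,0)$ and, for $k\ge1$, $d_k$ is the vector $\mu_k/\|\mu_k\|$ rotated by $\pi/2$. Then

$$\mu_k\cdot d_k=0,\qquad\|\mu_k\|^2=k . \tag{8}$$

A *block* starts from a point $(a^*,b^*)=(0,b^0)$ and consists of rounds $k=0,\dots,R$. Each round has six stages of duration $\ell$. The table gives the reference and a plan with $\bar a=a^*$. All motions have constant speed.

| Stage | Reference | Plan |
|---|---|---|
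| 1 | rests | $\bar z$ moves from $0$ to $s_k\sigma/\ell$ |
| 2 | $a^*$ moves from $0$ to $\ell d_k$ | $\bar b$ moves by $\sigma s_kd_k$ |
| 3 | rests | $\bar z$ returns to $0$ |
| 4 | $a^*$ returns to $0$ | $\bar b$ is constant |
| 5 | rests | rests |
| 6 | $b^*$ moves from $b^0+\sigma\mu_k$ to $b^0+\sigma\mu_{k+1}$ | rests |

A reference starts at the origin and is a succession of blocks, each with its own signs. Only finitely many signs affect $[0,T+h]$. Fixing the others gives the finite family in Theorem 2.

Since $K\le1/p$, we have $\ell\ge6p\ge6\sigma$. Hence the curves are $1$-Lipschitz and $\bar z\in Z$. During a round, $\bar b$ and $b^*$ lie on a common segment of length $\sigma$, so the table defines a $\sigma$-plan. Each round contributes $2\ell+2\sigma/\ell$ to $\int\|\bar u\|dt$, and $[0,T]$ is covered by at most $T/(3\ell)$ rounds. Therefore

$$J^*_\sigma(y^*,T)\le\frac23+\frac{2\sigma}{3\ell^2}\le\frac23+\frac K{54}\le K . \tag{9}$$

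A causal controller that started at $\bar x(0)$ and was also given the current value of $\bar z$ could copy this plan. The additional effort in Theorem 2 arises because the reference prescribes only a part of the state.

## V. Conclusion

For steered systems satisfying Assumption 1, the effort $1/p$ of oscillating feedback can be reduced to the geometric mean of $1/p$ and $1+J^*_{p/10}$. The transmission (6) shows that no better general bound exists, and system (7) shows that the rank condition alone allows no reduction. We have not determined which individual steered systems admit a smaller order, or the exact exponent for feasible references in a fixed dimension. In particular, no lower bound is claimed for the underwater vehicle studied in [4].

## Appendix

Lemma 1 is a version of the classical generation of Lie brackets by loops [1], [3]. Choosing a parameter consistent with past data, and counting mistakes by a volume or dimension argument, are ideas from online learning and tracking [14], [15], [17]. Perpendicular steps as in (8) come from vector balancing games [18], and the use of random inputs against randomized algorithms is due to Yao [19].

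Below, $C$ and $O(\cdot)$ denote constants and bounds that depend only on the system and $Z$. We write $\beta=p/100$.

### Proof of Lemma 1

On the first half of the interval, take $v=0$ and $w=2(z^1-z^0)/\tau$. This moves $z$ to $z^1$ within $Z$ and changes $y$ by $O(\tau)$.

Let $A\ge1$ be a constant to be chosen, and put
$$\nu=\lceil A/p\rceil,\qquad q=\nu^{-1}\mathcal F^{-1}(y^0,z^1)(y^1-y^0).$$
Then $\|q\|\le Cp^2/A$.

Define a path $U$ in $\mathbb R^m$ starting at $0$. For each $(k,l)\in S_2$ in turn, it traverses a circle through $0$ in the $(k,l)$-plane with $\oint U_k\,dU_l=q_{kl}$. It then follows the segment from $0$ to $\sum_{i\in S_1}q_ie_i$. Its length is $\lambda\le Cp/\sqrt A$.

Parametrize $U$ with constant speed on an interval of length $\tau'=\tau/(2\nu)$, and apply $u=\dot U$ successively $\nu$ times. Then $\|u\|\le C\sqrt A/\tau$. Invertibility of $\mathcal F$ implies $S_1\subset\{1,\dots,m_1\}$. Thus $z$ returns to $z^1$ after each repetition, and it stays in $Z_1$ for small $p$.

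During a repetition that starts at $\hat x$, we have $x-\hat x=\sum_kf_k(\hat x)U_k+O(\tau'+\lambda^2)$. Consequently,
$$g_l(x)=g_l(\hat x)+\sum_k\mathcal L_{f_k}g_l(\hat x)U_k+O(\tau'+\lambda^2).$$
Multiplying by $u_l$, integrating and adding the drift shows that the increment of $y$ is
$$\mathcal F(\hat x)q+O(\tau'+\lambda^3+\|q\|^2).$$
The remainders sum to $O(\tau+p^2)$. For $\tau\le p$, all starting points $\hat x$ therefore lie within $O(p)$ of $(y^0,z^1)$, and
$$\mathcal F(\hat x)q=(y^1-y^0)/\nu+O(p\|q\|).$$
After $j$ repetitions, $y=y^0+j(y^1-y^0)/\nu+O(\tau+p^2)$. Within one repetition, $y$ moves by $O(\lambda+\tau')$.

All deviations are thus at most $C(\tau+p^2+p/\sqrt A)$, with $C$ independent of $A$. This is at most $\beta$ if $A$ is large and $c_1,p_1$ are small. ∎

### Proof of Theorem 1

By Assumption 1, $N$ is Lipschitz continuous and $\|N\|\le M$ for some $M\ge1$. We take $c_2\le\min\{c_1,1/(100M)\}$, to be decreased in Step 2, and then choose $p_0\le\min\{p_1,c_2\}$ small. In particular, $p\le\bar\delta\le\sqrt p$.

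*Step 1: invariants.* At all times,

$$Q\subset B_{3\delta},\qquad \varepsilon\le\frac p{20M}\le\delta\le\bar\delta . \tag{10}$$

This holds initially. If it holds before a halving, then (5) gives $3M\delta>0.3p$, so it holds afterwards. In particular, each correction has finitely many halvings. A timeout clearly preserves (10). At every test, $t_j-t_i<\delta+\varepsilon\le2\delta$, whence $\|\Delta\|\le3\delta$. So a miss also preserves (10).

*Step 2: tracking.* A correction at $t_i$ ends with $\|y(t_{i+1})-y_i^*\|\le\beta$ and $z=\zeta$. Suppose that the steps $i+1,\dots,j$ are cruise steps. During them, $v$ and $\dot y$ are bounded, and $(t,x)$ stays within $O(\bar\delta)$ of $(t_i,y_i^*,\zeta)$. Freezing the coefficients of (2) at this point and summing (4) gives
$$y(t_{j+1})=y(t_{i+1})+y_j^*-y_i^*-N_i\Delta+O(\bar\delta^2).$$
The constant in the remainder does not depend on $c_2$, and $\bar\delta^2=c_2p$. For small $c_2$, we obtain $\|y(t_{j+1})-y_j^*\|\le0.62p$, and $\|y-y^*\|\le0.63p$ on $[t_j,t_{j+1}]$.

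By induction, every correction starts within $0.63p$ of its target in $y$. Lemma 1 therefore applies and keeps $\|y-y^*\|\le0.65p$. Hence the controller is $p$-tracking.

*Step 3: counting corrections.* Let $H$ be the number of halvings at times $t_j\le T$.

At most $T/\bar\delta$ timeouts occur with $\delta=\bar\delta$. Since $\bar\delta/\delta$ is always a power of $2$, each other timeout doubles $\delta$. There are at most $H$ of these, because $\delta$ starts at its maximal value.

Just before a miss, $\|N_i\|_Q\le0.3p$ and $\|N_i\Delta\|>0.6p$. Hence $\|N_i\xi\|>0.3p$ for every $\xi\in\frac23\Delta+\frac13Q$. This set is therefore disjoint from $Q$, and it lies in $\operatorname{conv}(Q\cup\{\Delta\})$. A miss thus multiplies the volume of $Q$ by at least $1+3^{-n_1-1}$. A halving multiplies it by $2^{-n_1-1}$, and by (10) it never exceeds its initial value. So there are at most $CH$ misses.

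Each correction contributes at most $C_1$ to $\int\|u\|dt$. It follows that

$$\int_0^T\|u\|\,dt\le C\big(T+1+H+T/\bar\delta\big). \tag{11}$$

*Step 4: comparison with a plan.* Let $(\bar x,\bar u)$ be a $p/10$-plan on $[0,T]$. If there is none, the estimate in (i) is trivial. Put
$$\Lambda=\int_0^T(1+\|\bar u\|)\,dt,\qquad \bar N(t)=N(t,y^*(t),\bar z(t)),$$
and consider, at correction times, the quantity
$$\Psi=\max\{\|\bar N(t)\|_Q-0.21p,\ 0\}.$$

Since $\bar z\in Z$, condition (5) gives $\Psi>0.09p$ before a halving. The halving reduces $\Psi$ at least by half. It therefore decreases $\sqrt\Psi$ by at least $0.3(1-2^{-1/2})\sqrt p>\sqrt p/12$.

Now let $t_i<t_j\le T$ be consecutive correction times. Let $\delta$ be the waiting time between them, and put $\lambda=\int_{t_i}^{t_j}(1+\|\bar u\|)dt$. We claim that, from the end of the halvings at $t_i$ to the start of those at $t_j$,

$$\Psi\ \text{ increases by at most }\ C\delta\lambda . \tag{12}$$

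For the old body $Q\subset B_{3\delta}$, this follows from $\|\bar N(t_j)-\bar N(t_i)\|\le C\lambda$. It remains to consider a newly added vector $\Delta$. Put
$$\tilde N(t)=N(t,\bar x(t)),\qquad \xi(t)=(t-t_i,\ \bar y(t)-\bar y(t_i)).$$
The matrix $\tilde N$ is absolutely continuous, with derivative bounded by $C(1+\|\bar u\|)$. By (10), $\|\xi\|\le3\delta+p/5\le C\delta$ on $[t_i,t_j]$. By (3), $\tilde N\dot\xi=0$, so
$$\|\tilde N(t_j)\xi(t_j)\|=\Big\|\int_{t_i}^{t_j}\frac{d\tilde N}{dt}\,\xi\,dt\Big\|\le C\delta\lambda .$$
The vector $\Delta-\xi(t_j)$ has zero time component and norm at most $p/5$. Since $P$ is an orthogonal projection, its image under $\tilde N(t_j)$ also has norm at most $p/5$. Finally, $\|(\bar N-\tilde N)(t_j)\Delta\|\le Cp\bar\delta\le\beta$ for small $p$. Hence $\|\bar N(t_j)\Delta\|\le0.21p+C\delta\lambda$, and (12) follows by convexity of the norm.

*Step 5: counting halvings.* Let $\delta_r$ be the value of $\delta$ just before the $r$-th halving. Let $\lambda_r$ be the integral of $1+\|\bar u\|$ since the previous halving, or since $t=0$ if $r=1$.

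Between halvings, $\delta$ does not decrease. By (12), $\sqrt\Psi$ grows during this period by at most $C\sqrt{\delta_r\lambda_r}$. Initially $\Psi\le3M\bar\delta$. The Cauchy–Schwarz inequality gives
$$\frac{H\sqrt p}{12}\le C\sqrt{\bar\delta}+C\Big(\sum_{r=1}^H\delta_r\Big)^{1/2}\Lambda^{1/2}.$$
The $r$-th halving decreases $\delta$ by $\delta_r/2$. A timeout increases $\delta$ by at most the time elapsed since the previous correction. Therefore $\sum_r\delta_r\le2(\bar\delta+T)$.

For $T\ge\sqrt p$, we have $\Lambda\ge T\ge\bar\delta$, and so
$$H\le C\sqrt{\bar\delta/p}+C\sqrt{T\Lambda/p}.$$
To obtain the required bound for short horizons as well, we count the halvings at $t=0$ separately. By (10), there are $H_0\le\log_2(20M\bar\delta/p)$ of them. If $\Psi$ is recomputed from the initial ball alone, scaled by the subsequent halvings, it vanishes after $H_1=\lceil\log_2(15M\bar\delta/p)\rceil$ halvings. This initial contribution is removed as follows.

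Write $Q=\operatorname{conv}(Q^{\rm in}\cup Q')$. Here $Q^{\rm in}$ is the scaled initial ball, and $Q'$ is the convex hull of the origin and the scaled vectors added by misses. After $H_1$ halvings, $\|\bar N\|_{Q^{\rm in}}\le0.2p$, so every further halving has $\|\bar N\|_{Q'}>0.3p$. Apply the preceding argument to $Q'$, whose potential starts at zero, obeys (12), and does not increase at any halving. This gives
$$H\le H_1+C\sqrt{T\Lambda/p}.$$
Together with (11), this proves (i) whenever $T\ge\sqrt p\,H_1$.

For the remaining horizons, we refine the count. Call a halving *initial* if $\|\bar N\|_{Q'}\le0.3p$ just before it. The argument for $Q'$ bounds the number of all other halvings by $C\sqrt{T\Lambda/p}$. An initial halving requires $\|\bar N\|_{Q^{\rm in}}>0.3p$, so at most $H_1=O(\log(1/p))$ halvings are initial. These can enter (11) through misses and timeouts, and we do not eliminate them. The estimate actually obtained for all $T\ge\sqrt p$ is therefore

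$$J(u,T)\le C\sqrt{\frac{1+J(\bar u,T)}p}+\frac{C\log(1/p)}{T}. \tag{13}$$

**Restriction on Theorem 1(i).** Taking the infimum over plans in (13) proves the displayed bound of Theorem 1(i) for $T\ge\sqrt p\,\log(1/p)$, and in particular for all $T\ge1$. For $\sqrt p\le T<\sqrt p\,\log(1/p)$, it is proved only with the additional start-up term in (13), and the statement must be read with this restriction. Corollary 1 and the other results do not use these short horizons.

*Step 6: preview.* At time $kh$, the reference is known on $[kh,(k+1)h]$. Choose a $p/10$-plan on this window for which $\int\|\bar u\|dt$ is within $h$ of the infimum. If no plan exists, then $J^*_{p/10}(y^*,T)=\infty$ for $T\ge(k+1)h$, and we switch permanently to the controller from (i).

Let $c_3>0$ be a small constant. Split the window into at most $1+c_3^{-1}\int(1+\|\bar u\|)dt$ intervals, on each of which $\int(1+\|\bar u\|)dt\le c_3$. On such an interval $[s,s']$, choose $\tau<\min\{c_1p,s'-s\}$ so small that $y^*$ moves by at most $\beta$ on $[s,s+\tau]$. Apply Lemma 1 there with target $\bar x(s+\tau)$, and use $u=\bar u$ on the rest of the interval.

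If $\|y(s)-y^*(s)\|\le p/2$, the lemma applies, and the tracking error during the correction is at most $p/2+2\beta$. Afterwards $z=\bar z$, and Grönwall's inequality gives $\|y-\bar y\|\le\beta e^{Cc_3}\le2\beta$. The error at $s'$ is thus again below $p/2$, and the construction continues.

The infima over the windows sum to at most $TJ^*_{p/10}(y^*,T)$. Adding $C_1$ for each correction proves (ii). ∎

### Proof of Theorem 2

Assumption 1 and the bound (9) were verified in Section IV. Choose the relevant signs independently and uniformly, and start the system at $x(0)=0$. Expectations are taken over the signs and the controller's seed. We may assume that $\mathbb E\,J(u,T)<\infty$, so all variables below are integrable.

Fix a block contained in $[0,T]$, and let $W$ be the integral of $|w|$ over it. We show that $\mathbb EW\ge1$. Put
$$\chi=b-b^0-za,\qquad\text{so that}\qquad\dot\chi=-wa .$$
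Let $T_k$ be the end of stage 4 of round $k$, and write $\chi_k=\chi(T_k)$. Summation by parts gives

$$\mu_R\cdot\chi_R=\sum_{k=1}^R\mu_k\cdot(\chi_k-\chi_{k-1})+\sum_{k=0}^{R-1}s_k\,d_k\cdot\chi_k . \tag{14}$$

The sign $s_k$ affects the reference only after time $T_k+\ell\ge T_k+h$. It is therefore independent of $d_k\cdot\chi_k$, and the second sum has mean zero.

On $[T_{k-1},T_k]$, the vector $a^*$ is a multiple of $d_k$. By (8) and tracking, $|\mu_k\cdot a|\le p\sqrt R$ there. The first sum is thus at most $p\sqrt R\,W$, and

$$\mathbb E(\mu_R\cdot\chi_R)\le p\sqrt R\;\mathbb EW . \tag{15}$$

At time $T_R$, we have $a^*=0$ and $b^*=b^0+\sigma\mu_R$. Hence

$$\mu_R\cdot\chi_R\ge\sigma R-p\sqrt R\,\big(1+|z(T_R)|\big). \tag{16}$$

To estimate $z(T_R)$, let $t'=T_R-\ell$ and integrate $\dot b=z\dot a$ by parts:
$$z(T_R)\big(a(T_R)-a(t')\big)=b(T_R)-b(t')+\int_{t'}^{T_R}w(t)\big(a(t)-a(t')\big)dt .$$
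On this stage, $b^*$ is constant and $a^*$ traverses a segment of length $\ell$. Thus
$$|z(T_R)|(\ell-2p)\le2p+(\ell+2p)W .$$
Since $\ell\ge6p$, we obtain $|z(T_R)|\le\frac12+2W$. Combining this with (15) and (16) yields
$$5\le\vartheta\sqrt R\le\tfrac32+3\,\mathbb EW,$$
so $\mathbb EW\ge1$.

A block lasts $6\ell(R+1)\le162\ell/\vartheta^2$. Hence $[0,T]$ contains at least $T\vartheta^2/(324\ell)$ complete blocks, and $\mathbb E\,J(u,T)\ge\vartheta^2/(400\ell)$. Some member of the finite family attains at least this average. ∎

### Proof of Theorem 3

(i) Let $D=2k+1$, $z=(\zeta,\omega)\in\mathbb R^D\times\mathbb R$ and $Z=[-\pi,\pi]^{D+1}$. Put
$$\rho(\zeta)=\Big(\sum_{i=1}^D(1-\cos\zeta_i)\Big)^k\le\|\zeta\|^{2k}.$$
Since $D>2k$, the function $1/\rho$ has a finite mean value $m_0$ on $[-\pi,\pi]^D$.

The constant $1$ and the functions $z\mapsto\rho(\zeta-\theta)\sin\omega$, $\theta\in\mathbb R^D$, span a finite-dimensional space of trigonometric polynomials. Let $\Phi(z)\in\mathbb R^{m_1}$ consist of a basis of this space followed by $\arctan\omega$. Consider
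$$\dot a=v,\qquad\dot b=\Phi(z)\cdot v,\qquad\dot z=w,\qquad y=(a,b)\in\mathbb R^{m_1}\times\mathbb R .$$
The bracket of $\partial_\omega$ with $f_{m_1}$ is $(1+\omega^2)^{-1}\partial_b$. Together with $g_1,\dots,g_{m_1}$, it gives A1.1), and the rest of Assumption 1 is immediate. The map $\Phi$ is bounded and Lipschitz continuous on all of $\mathbb R^{D+1}$.

There is a constant $\kappa>0$ such that, for every $\theta$ and every $\eta\in[0,1]$, some vector $v_{\theta,\eta}$ of norm at most $1$ satisfies
$$\Phi(z)\cdot v_{\theta,\eta}=\kappa\big(\rho(\zeta-\theta)\sin\omega-\eta\big)\quad\text{for all }z .$$

Put $\tau=A\sqrt p$, with a large constant $A$, and $\eta=\tau/(8m_0)$. For small $p$, both numbers are below $1$. The system and the reference start at the origin, and $b^*\equiv0$.

The reference performs $\lfloor1/\tau\rfloor$ rounds of duration $\tau$ and then stops. In the first half of round $j$, it rests. In the second half, $\dot a^*=v_{\theta_j,\eta}$, where $\theta_j$ is the controller's value of $\zeta$ at the midpoint of the round. This defines one reference recursively, because the controller is deterministic and causal.

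We first construct a $0$-plan. By periodicity and averaging, some $\bar\zeta\in[-\pi,\pi]^D$ satisfies
$$\sum_j\frac{\eta}{\rho(\bar\zeta-\theta_j)}\le\frac{\eta m_0}\tau=\frac18 .$$
Keep $\zeta=\bar\zeta$ and $\bar a=a^*$, and start with $\omega=0$. In the first half of round $j$, move $\omega$ to $\omega_j=\arcsin\big(\eta/\rho(\bar\zeta-\theta_j)\big)$. Then $\bar b\equiv0$. The effort of this plan on $[0,1]$ is at most
$$\tfrac12+2\sum_j\omega_j\le\tfrac12+\tfrac\pi8<1 .$$

Now let $W_j$ be the controller's integral of $\|w\|$ over the second half of round $j$. On this interval, $\|\zeta-\theta_j\|\le W_j$, and the increment of $b$ is
$$\Delta b=\int\Phi(z)\cdot v_{\theta_j,\eta}\,dt+\int\Phi(z)\cdot d(a-a^*).$$
Tracking gives $|\Delta b|\le2p$. Integration by parts bounds the last integral in absolute value by $Cp(1+W_j)$.

Suppose that $W_j^{2k}\le\eta/2$. Then $W_j\le1$, and the first integral is at most $-\kappa\eta\tau/4=-\kappa A^2p/(32m_0)$. This is impossible for large $A$. Hence $W_j>(\eta/2)^{1/(2k)}$ in every round, and summing over the rounds proves (i).

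(ii) The system and the reference start at the origin. The reference repeats a cycle of six stages of unit duration, with a new independent uniform sign $s$ in each cycle:

1. $y_1^*$ moves from $0$ to $1$.
2. The reference rests.
3. $y_1^*$ returns to $0$.
4. The reference rests.
5. $(y_2^*,y_3^*)$ moves from $(0,0)$ to $(\frac12,\frac s2\sin\frac12)$.
6. $(y_2^*,y_3^*)$ returns to $(0,0)$.

All motions have constant velocity. Moving $\bar z$ to $s/2$ during stage 2 gives a $0$-plan with $\|\bar u\|\le1$.

Let $t'$ be the start of stage 4, and put $t''=t'+2$. Since $h\le1$, the controller's state at $t'$ is independent of $s$. Thus $s\sin z(t')\le0$ with probability at least $1/2$. Integration by parts gives, for the increments over $[t',t'']$,
$$\Delta y_3=\sin z(t')\,\Delta y_2+\int_{t'}^{t''}y_1\Big(u_2+\big(y_2(t'')-y_2(t)\big)u_3\cos z\Big)dt .$$
For $p\le1/20$, tracking implies
$$|y_1|\le p,\qquad |y_2(t'')-y_2(t)|\le1,\qquad\Delta y_2>0,\qquad s\,\Delta y_3\ge\tfrac12\sin\tfrac12-2p\ge\tfrac18 .$$
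On the event $s\sin z(t')\le0$, it follows that $\int_{t'}^{t''}\|u\|dt\ge1/(16p)$.

Each cycle therefore contributes at least $1/(32p)$ in expectation, and $[0,T]$ contains at least $T/12$ complete cycles. Averaging over the finitely many relevant signs proves (ii). ∎
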